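# Comparing Log-Concave Regression Models in Proportional Dimension: A Consistent Predictive Criterion Exists for Variational Bayes but Not, in General, for Exact Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Several information criteria aim at the Kullback–Leibler (KL) loss of predicting a whole replicate data set. This paper asks whether that loss can be estimated when the number of parameters and the number $m$ of future observations are both of the order of the sample size $n$. The setting is regression with a smooth log-concave likelihood, a smooth strongly log-concave prior, and bounded covariates that satisfy a fourth-moment and a spectral condition. For mean-field variational Bayes (VB) we construct a criterion with error $o(n)$, uniformly over data generating processes. The response may be misspecified in any way, subject to one moment condition. For the exact posterior, no such criterion exists on the same class of models. For every $\alpha>0$ and $m=\lceil\alpha n\rceil$, we give a correctly specified linear regression and two priors between which every selection rule has worst-case excess loss of order $n$. The positive result is an existence theorem, and no rate of convergence is claimed.

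## 1 Introduction

A model used in empirical work is an approximation, and a natural way to choose among approximations is to ask which one predicts best. The criteria of Akaike (1973), Takeuchi (1976) and Spiegelhalter et al. (2002) do so by estimating the KL loss of a predictive distribution.

The literature has two kinds of target. A *pointwise* loss scores each future observation separately. It can be estimated by cross-validation or WAIC (Watanabe, 2010), and leave-one-out methods extend to models whose dimension is proportional to the sample size (Rad and Maleki, 2020). A *joint* loss scores $m$ future observations by a single mixture over the parameter (Ando and Tsay, 2010; Yano and Komaki, 2015). The two agree for a plug-in predictive distribution but not for a posterior predictive distribution. The joint loss involves $n+m$ observations, of which only $n$ are available. As Gelman et al. (2014) note, cross-validation does not apply, because a replicate of full size cannot be left out.

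Li, Mallick, Zeng and Zhang (2025) brought the joint loss to VB. They derived criteria for the VB plug-in and VB posterior predictive distributions of a misspecified model, and proposed to choose the model and the predictive distribution together. Their theory keeps the number $P$ of parameters fixed. Much of the appeal of VB, however, lies in models where $P$ is comparable with $n$. There the prior does not wash out, the normal approximation around a pseudo-true value is unavailable, and the two predictive distributions can differ in loss by a multiple of $n$. It is not clear that the data determine the joint loss even to first order.

In this paper we settle that question for smooth log-concave regression with $P,m=O(n)$, under Assumptions 1–4 of Section 3. They require bounded, well-spread covariates and a smooth, strongly log-concave prior, and they cover the logit, probit and known-variance linear likelihoods.

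First, we show that if the mixing distribution is a *product* of smooth strongly log-concave factors, its joint loss can be estimated to within $o(n)$ from $o(n)$ observations (Theorem 3.1). Second, we deduce a criterion for the mean-field VB posterior computed from the full sample. It has error $o(n)$ under misspecification, and it selects among finitely many models and both VB predictive distributions with regret $o(n)$ (Theorem 4.1 and Corollary 4.2). Third, we prove that both tasks are impossible for the exact posterior on the same class (Theorem 3.2). The failure occurs under correct specification, and for a replicate that is an arbitrarily small fixed fraction of the sample.

The mean-field restriction is usually regarded as a price paid for speed. These results show that it also has a statistical benefit, since it makes the joint predictive loss estimable.

Section 2 reviews the losses and related work. Section 3 studies when they can be estimated. Section 4 defines the criterion, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

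## 2 Predictive Comparison of Misspecified Models: A Review

### 2.1 Predictive Distributions and Their Losses

Let $\mathbf z=(z_1,\dots,z_n)$, with $z_t=(x_t,y_t)$ and $x_t\in\mathbb R^P$, be drawn independently from an unknown data generating process (DGP). A model consists of a conditional density $p(y\mid x,\theta)$ and a prior on $\theta\in\mathbb R^P$. The mean-field VB posterior $q^{VB}$ minimizes $KL[q,\,p(\theta\mid\mathbf z)]$ over all product distributions $q=\prod_jq_j$. Its mean is $\bar\theta^{VB}$.

Let $(\tilde x_t,\tilde y_t)$, $t\le m$, be an independent replicate from the DGP. For a distribution $q$ on $\mathbb R^P$, put

$$
L_m(q)=E_{rep}\Big[-2\ln\int\prod_{t=1}^m p(\tilde y_t\mid\tilde x_t,\theta)\,q(d\theta)\Big].
$$

Up to a constant shared by all models, this is twice the KL divergence from the DGP to the predictive distribution.

We consider three decisions. Decision $d_1$ takes $q$ to be the point mass at $\bar\theta^{VB}$, decision $d_2$ takes $q=q^{VB}$, and decision $d_3$ takes the exact posterior. The resulting value of $L_m(q)$ is the loss $\mathcal L(d)$, and $Risk(d)=E\mathcal L(d)$.

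### 2.2 Information Criteria in Fixed Dimension

For $m=n$ and fixed $P$, Li et al. (2025) estimate $Risk(d_1)$ and $Risk(d_2)$ with bias $o(1)$. Their penalties are built from the score covariance, the sample Hessian and its diagonal. The Hessian must be inverted, so in a regression with $P>n$ the penalties are undefined.

When $P$ is proportional to $n$, the differences between decisions are of order $n$. The relevant first-order requirement is then an error of $o(n)$, and we call such a criterion *consistent*.

### 2.3 Estimation beyond the Sample Size

Forecasting a quantity that depends on a larger sample goes back to Good and Toulmin (1956). In regression, Dicker (2014) and Kong and Valiant (2018) estimate the error of the best linear predictor from fewer observations than parameters. The binary-response results of Kong and Valiant assume Gaussian covariates and a correctly specified logistic model. These are the closest precedents we know for Theorem 3.1, which concerns a high-dimensional integral and assumes no model for the response.

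For Theorem 3.2, the closest precedent is the lower bound for estimating an arbitrary smooth functional of a high-dimensional normal mean (Nemirovski, 2000). Here the functional cannot be chosen freely. It must be the predictive loss of a log-concave prior, at a sample size only slightly above the observed one. Our construction borrows from the wiretap channel (Wyner, 1975a; Csiszár and Körner, 1978).

## 3 Risk of Predictive Distributions in Proportional Dimension

The following conditions involve one constant $A\ge1$. Everything else may change with $n$. Covariates are scaled by $n^{-1/2}$, so each coordinate of $\theta$ receives a bounded amount of information.

**Assumption 1:** $P\le An$ and $m\le An$.

**Assumption 2:** $p(y\mid x,\theta)=\exp\{-\ell(y,x^\top\theta)\}$. With primes denoting derivatives in the second argument, $\ell\ge0$, $0\le\ell''\le A$ and $|\ell'''|\le A$.

**Assumption 3:** The observations are i.i.d., and for all $v\in\mathbb R^P$,

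$$
\max_j|x_{tj}|\le \frac A{\sqrt n},\qquad E(v^\top x_t)^4\le\frac{A\|v\|^4}{n^2},\qquad E\Big\|\sum_{t=1}^nx_tx_t^\top\Big\|\le A,\qquad E\,\ell(y_t,0)^2\le A .
$$

**Assumption 4:** The prior density is proportional to $e^{-\psi}$, where $\psi(\theta)=\sum_j\psi_j(\theta_j)+\varphi(\theta)$ and all terms are twice continuously differentiable. For all $\theta$ and $\vartheta$,

$$
A^{-1}I\preceq\nabla^2\psi(\theta)\preceq AI,\qquad\|\nabla\psi(0)\|\le A\sqrt n,\qquad\|\nabla^2\varphi(\theta)-\nabla^2\varphi(\vartheta)\|\le \frac{A\|\theta-\vartheta\|}{\sqrt n}.
$$

Assumption 3 restricts the law of $y$ given $x$ only through one moment. The covariance of $x$ is unknown and may be singular. The last condition in Assumption 4 is a bound on third derivatives, at the scale $\|\theta\|\asymp\sqrt n$.

### 3.1 Risk under a Product Mixing Distribution

**Theorem 3.1.** *For every $A$ and $\varepsilon>0$ there is an $n_0(A,\varepsilon)$ with the following property. Let $n\ge n_0(A,\varepsilon)$ and let Assumptions 1 and 2 hold. Let $q\propto\prod_je^{-V_j(\theta_j)}$ satisfy $A^{-1}\le V_j''\le A$ and have a mode of norm at most $A\sqrt n$. Then there is a randomized statistic $\widehat L(q)$, computed from $q$, $\ell$ and $\lfloor\varepsilon n\rfloor$ observations, such that*

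$$
E\,\big|\widehat L(q)-L_m(q)\big|\le\varepsilon n
$$

*for every DGP satisfying Assumption 3.*

**Remark 3.1.** The proof treats the observations as a small random subset of an unseen replicate. On the full replicate, the log integral in $L_m(q)$ could be approximated by a bounded number of Langevin steps. Because $q$ is a product, every nonlinear operation in those steps acts on one scalar at a time. Such operations can be estimated with arbitrarily small bias from heavily overlapping subsamples (Lemmas A.3 and A.4).

### 3.2 Risk of the Exact Posterior Predictive Distribution

The exact posterior is strongly log-concave under Assumptions 2 and 4, but it need not be a product. The next theorem shows that log-concavity is not enough.

**Theorem 3.2.** *For every $\alpha>0$ there are constants $A$ and $c>0$ such that, for all large $n$, there are a dimension $P\in[cn,n]$ and two priors with the following properties. Let $m=\lceil\alpha n\rceil$, let $x$ be uniform on $\{\pm n^{-1/2}\}^P$, and let*

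$$
y=x^\top\theta^\circ+e,\qquad e\sim N(0,1)\text{ independent of }x,\qquad\|\theta^\circ\|^2\le n .
$$

*Let models $1$ and $2$ combine this likelihood with the two priors. Both models satisfy Assumptions 1–4. Write $\mathcal L_k$ for the loss of the exact posterior predictive distribution of model $k$. Then*

$$
\inf_{\hat k}\sup_{\theta^\circ}\Pr\Big(\mathcal L_{\hat k}\ge\min_k\mathcal L_k+cn\Big)\ge\frac12-o(1),
\qquad
\inf_{\hat k}\sup_{\theta^\circ}\Big(E\mathcal L_{\hat k}-\min_kE\mathcal L_k\Big)\ge cn,
$$

*where $\hat k$ ranges over all randomized selection rules based on $\mathbf z$. Moreover, neither $\mathcal L_1-\mathcal L_2$ nor its expectation can be estimated with error $o_p(n)$ uniformly in $\theta^\circ$.*

**Remark 3.2.** The theorem places no limit on computation. The covariate law and the error law are both known, and still no rule does asymptotically better than a coin in the worst case. For the parameter values used in the proof, the two posteriors given $\mathbf z$ differ by $o_p(1)$ in total variation. Their joint predictions differ because the replicate moves the posterior into a region that the observed data cannot locate.

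**Remark 3.3.** The obstruction is dependence in the prior. If the prior in Assumption 4 is a product $\pi$, then $Risk(d_3)=L_{n+m}(\pi)-L_n(\pi)$, and Theorem 3.1 estimates both terms. Also, Theorem 3.2 concerns estimation and selection only. Averaging the two predictive densities costs at most $2\ln2$, but it does not reveal which model is better.

## 4 A Predictive Information Criterion based on VB

### 4.1 The Criterion

Choose integers $a_n\to\infty$ so slowly that $a_n\le\sqrt n$ and $n\ge n_0(a_n,1/a_n)$ for large $n$. Put $r_n=\lfloor n/a_n\rfloor$. Let $q^-$ be the mean-field VB posterior based on the first $n-r_n$ observations, and let $\bar\theta^-$ be its mean. Define the *extrapolated variational information criterion* by

$$
\mathrm{XVIC}(d_1)=\frac{2m}{r_n}\sum_{t>n-r_n}\ell(y_t,x_t^\top\bar\theta^-),\qquad \mathrm{XVIC}(d_2)=\widehat L(q^-).
$$

Here $\widehat L$ is the statistic of Theorem 3.1 with constants $(a_n,1/a_n)$, computed from the last $r_n$ observations. It is set to zero if $q^-$ violates the conditions of that theorem. The definition does not involve $A$.

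**Theorem 4.1.** *Fix $A$. Uniformly over models and DGPs satisfying Assumptions 1–4,*

$$
E\,\big|\mathrm{XVIC}(d_a)-\mathcal L(d_a)\big|=o(n),\qquad a=1,2 .
$$

*In particular, $E\,\mathrm{XVIC}(d_a)=Risk(d_a)+o(n)$.*

The losses in this theorem belong to the VB posterior computed from all $n$ observations. The sample is split only to compute the criterion.

### 4.2 Statistical Decision Theory for Model Selection

Suppose there are $K$ models for the same response, each with its own covariates, likelihood and prior. Let $d_{k^a}$ be the decision to use model $k$ with predictive distribution $a\in\{1,2\}$. This is the decision problem of Li et al. (2025). Let $\hat d$ minimize XVIC over the $2K$ decisions.

**Corollary 4.2.** *If $K$ and $A$ are fixed and every model satisfies Assumptions 1–4, then, uniformly over DGPs,*

$$
E\mathcal L(\hat d)\le E\min_{k,a}\mathcal L(d_{k^a})+o(n)\le\min_{k,a}Risk(d_{k^a})+o(n).
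$$

Indeed, the excess loss of $\hat d$ is at most twice the largest of the $2K$ estimation errors.

**Remark 4.1.** The two models of Theorem 3.2 satisfy the hypotheses of Corollary 4.2. With the same data, likelihood and priors, the VB predictive distributions can be compared consistently and the exact ones cannot.

## 5 Examples

**Likelihoods.** Assumption 2 holds for the logit model. It holds for the normal linear model with known variance, up to a known additive constant in $\ell$, and the moment condition is then a bound on $Ey^4$. It also holds for the probit model. To see this, note that $\ln\Phi(u)+u^2/2$ is, up to a constant, the log normalizer of $N(u,1)$ truncated to $(0,\infty)$. That law is log-concave with variance at most one, so its second and third cumulants are bounded.

**Covariates.** The conditions on $x$ hold if $P\le An$ and $\sqrt n\,x$ has bounded entries and uniformly sub-Gaussian projections on unit vectors. Independent, centered, bounded regressors are one example. Moving averages of them, with a fixed window and bounded weights, are another.

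**Priors.** Assumption 4 holds for $N(\mu,\Sigma)$ when $\|\mu\|=O(\sqrt n)$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. It also allows non-Gaussian factors and smooth interactions. In this scaling the prior and the data carry comparable information. Diffuse priors are not covered.

We report no simulations. The constants in Theorem 3.1 grow extremely fast as $\varepsilon$ decreases, and the construction is not proposed for use at ordinary sample sizes.

## 6 Conclusion

For smooth log-concave regression in proportional dimension, under Assumptions 1–4, the joint predictive loss of mean-field VB can be estimated consistently under misspecification. Models and predictive distributions can therefore be selected with regret $o(n)$. On the same class, the loss of the exact posterior cannot be estimated consistently, even under correct specification.

We have not determined the best rate in Theorem 4.1. We have also not treated diffuse priors, latent variables, or priors that are not log-concave.

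## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*.

Ando, T. and Tsay, R. (2010). Predictive likelihood for Bayesian model selection and averaging. *International Journal of Forecasting*, 26.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214.

Csiszár, I. and Körner, J. (1978). Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 24.

Dalalyan, A. S. (2017). Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101.

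Elias, P. (1957). List decoding for noisy channels. Technical Report 335, MIT.

Gelman, A., Hwang, J. and Vehtari, A. (2014). Understanding predictive information criteria for Bayesian models. *Statistics and Computing*, 24.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *International Mathematics Research Notices*.

Li, Y., Mallick, S. K., Zeng, T. and Zhang, J. (2025). Comparing misspecified models with big data: A variational Bayesian perspective. arXiv:2507.00763.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, 1738.

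O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B*, 82.

Sheng, S., Wu, B., González-Sanz, A. and Nutz, M. (2025). Stability of mean-field variational inference. Preprint.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society B*, 64.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*, 153.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11.

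Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

Wyner, A. D. (1975a). The wire-tap channel. *Bell System Technical Journal*, 54.

Wyner, A. D. (1975b). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21.

Yano, K. and Komaki, F. (2015). Information criteria for multistep ahead predictions. arXiv:1503.02390.

## Appendix A: Proofs of Theorems and Related Lemmas

### A.1 Notations

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $W_2$ is the quadratic Wasserstein distance. A constant $C$ depends only on $A$ unless stated otherwise. Write $\ell_t(u)=\ell(y_t,u)$.

Since $\ell\ge0$ and $\ell''\le A$, we have $(\ell')^2\le2A\ell$ and $\ell(y,u)\le2\ell(y,0)+Au^2$. Assumption 3 then gives

$$
E\,\ell(y,x^\top\theta)^2\le C(1+\|\theta\|^2/n)^2. \tag{1}
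$$

We use four standard facts about $\pi\propto e^{-V}$ on $\mathbb R^P$, where $V$ is $a$-strongly convex with minimizer $\tilde\theta$.

**(S1)** $E_\pi\|\theta-\tilde\theta\|^2\le P/a$ and $E_\pi\|\theta-\tilde\theta\|^4\le P(P+2)/a^2$.

**(S2)** If $f$ is 1-Lipschitz, then $\pi(f-E_\pi f>u)\le e^{-au^2/2}$.

**(S3)** If $\tilde\pi\propto e^{-\tilde V}$, then $W_2(\tilde\pi,\pi)^2\le a^{-2}E_{\tilde\pi}\|\nabla\tilde V-\nabla V\|^2$.

**(S4)** Suppose $\nabla V$ is $b$-Lipschitz and $h\le2/(a+b)$. The chain $\theta^{i+1}=\theta^i-h\nabla V(\theta^i)+\sqrt{2h}\,g^i$, with independent $g^i\sim N(0,I)$, satisfies

$$
W_2(\mathrm{law}(\theta^D),\pi)\le(1-ah)^DW_2(\mathrm{law}(\theta^0),\pi)+2(b/a)\sqrt{hP}.
$$

Fact (S1) follows by integration by parts. Facts (S2) and (S3) follow from the logarithmic Sobolev and transport inequalities (Bakry et al., 2014). Fact (S4) is Theorem 1 of Dalalyan (2017).

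### A.2 Related Lemmas

For $H>0$ put $\ell_t^H(u)=\inf_v\{\ell_t(v)+H|u-v|\}$. This function is convex, satisfies $0\le\ell^H_t\le\ell_t$, and has as its derivative $\ell_t'$ clipped to $[-H,H]$. For $m$ independent observations and a distribution $q$, define

$$
U(\theta)=\sum_{t\le m}\ell_t(x_t^\top\theta),\qquad F=-\ln\int e^{-U}dq,
$$

so that $L_m(q)=2EF$. Define $U^H$ and $F^H$ in the same way from $\ell_t^H$.

**Lemma A.1.** *Let Assumptions 1–3 hold. Let $q\propto e^{-V}$, where $V$ is $A^{-1}$-strongly convex with minimizer $\theta^0$, and put $N=n+\|\theta^0\|^2$.*

*(a) If $\pi\propto qe^{-\tilde U}$, where $\tilde U$ is the sum of a fixed subset of the terms of $U$ or of $U^H$, then $EE_\pi\|\theta\|^4\le CN^2$.*

*(b) $0\le F^H\le F$, $EF^2\le CN^2$, and $E(F-F^H)\le CN^2/(nH^2)$.*

**Proof.** The mode $\tilde\theta$ of $\pi$ satisfies

$$
\|\tilde\theta-\theta^0\|^2/(2A)\le V(\tilde\theta)-V(\theta^0)\le U(\theta^0).
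$$

Part (a) follows from (1) and (S1). Jensen's inequality gives $F\le E_qU$, and hence the bound on $EF^2$.

If the infimum defining $\ell_t^H(u)$ is attained at $v\ne u$, then $\ell_t'(v)=H\,\mathrm{sign}(u-v)$ and $|u-v|\le\ell_t^H(u)/H$. Therefore $\ell_t-\ell_t^H\le A(\ell_t^H)^2/(2H^2)$ everywhere. Let $\pi^H\propto qe^{-U^H}$, and let $\pi^H_{-t}$ omit the $t$th term. Then

$$
F-F^H\le E_{\pi^H}(U-U^H)\le\frac A{2H^2}\sum_tE_{\pi^H}(\ell^H_t)^2\le\frac A{2H^2}\sum_tE_{\pi^H_{-t}}(\ell^H_t)^2 .
$$

The last step holds because $(\ell_t^H)^2$ and $e^{-\ell_t^H}$ have nonpositive covariance under any law. Since $\pi^H_{-t}$ is independent of $z_t$, inequality (1) and part (a) finish the proof. ∎

The next three lemmas concern a deterministic $m\times P$ matrix $X$ with $m,P\le\Lambda n$ and $\|X\|\le\Lambda$, where $\Lambda\ge1$. Only a few of its rows will be read.

Give the rows independent *marks* $\xi_1,\dots,\xi_m$ from a finite probability space $(\Omega,\nu)$. Row $t$ is *read* if $\xi_t$ lies in a fixed set $O\subset\Omega$. We call $\nu(O)$ the *cost*. A family of functions indexed by columns is *known* if it is available in advance. A family indexed by rows is *known* if its $t$th member is available once row $t$ is read.

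A *field* is a complex random vector, indexed by rows or by columns, that is built from zero vectors by finitely many of these operations:

- **(F1)** linear combinations and real parts;
- **(F2)** $B\mapsto(h_j(B_j))_j$, for real $B$ and known functions $h_j$ whose first two derivatives are bounded by a constant;
- **(F3)** the entrywise product of two bounded fields;
- **(F4)** $B\mapsto XB$ for a column field, and $B\mapsto X^\top(w(\xi_t)B_t)_t$ for a bounded row field, where $w:\Omega\to\mathbb R$ vanishes outside $O$.

A field is *bounded* if it comes from (F2) with $|h_j|$ bounded by a constant, or from bounded fields through (F1) and (F3). By induction, the rows that are read determine every column field, and also the entries of every row field at those rows.

The *recipe* of a field consists of $(\Omega,\nu,O)$, the list of operations, the constants and the functions $w$. It does not include $n$, $X$ or the functions $h_j$.

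**Lemma A.2.** *Every field $B$ satisfies $\mathrm{Var}(B_j)\le C'$ for all $j$. Every bounded row field satisfies $\mathrm{Var}\sum_tw(\xi_t)B_t\le C'n$. Here $C'$ depends only on the recipe, $w$ and $\Lambda$.*

**Proof.** Let $\xi'$ be an independent copy of the marks. Let $J_B$ be the matrix whose $t$th column is the change in $B$ when $\xi_t$ alone is replaced by $\xi_t'$. We show by induction that $\|J_B\|\le C'$ for all $\xi,\xi'$.

Operation (F1) and multiplication by $X$ or $X^\top$ preserve this property. For (F2) and (F3),

$$
J_{h(B)}=\mathrm{diag}(h_j'(B_j))J_B+R,\qquad J_{B\tilde B}=\mathrm{diag}(B)J_{\tilde B}+\mathrm{diag}(\tilde B)J_B+\tilde R,
$$

where $|R_{jt}|\le C'|(J_B)_{jt}|^2$ and $|\tilde R_{jt}|\le|(J_B)_{jt}|^2+|(J_{\tilde B})_{jt}|^2$. Each row and column of a matrix has Euclidean norm at most its operator norm. Hence $R$ and $\tilde R$ have bounded absolute row and column sums, and Schur's test bounds their operator norms.

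The product formula also covers multiplication by $(w(\xi_t))_t$, a bounded vector whose matrix $J$ is diagonal and bounded. This completes the induction.

By the Efron–Stein inequality, $\mathrm{Var}(v^\top B)\le\frac12E\|J_B^\top v\|^2$ for every fixed $v$. Apply this to $B$ with $v$ a coordinate vector, and to $(w(\xi_t)B_t)_t$ with $v=(1,\dots,1)^\top$. ∎

Multiplying two independent estimates would add their costs. The next lemma obtains a product of means at almost no extra cost. It combines the noise operator on a product space (O'Donnell, 2014) with polynomial extrapolation, in the spirit of Moitra and Saks (2013) and Wu and Yang (2019).

**Lemma A.3.** *Let $B$ and $\tilde B$ be bounded fields with the same index set and the same marks, and let $\varepsilon>0$. After enlarging the marks at an extra cost of at most $\varepsilon$, there is a bounded field $B^\times$ with*

$$
|EB_j^\times-EB_j\,E\tilde B_j|\le\varepsilon\quad\text{for all }j.
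$$

*Its recipe depends only on $\varepsilon$ and the recipes of $B$ and $\tilde B$.*

**Proof.** Take an integer $D$ and put $\tau=\varepsilon/D$. Enlarge the mark to $(\xi_t,\xi_t',u_t)$ with independent components. Here $\xi'_t$ is a copy of $\xi_t$, and $u_t\in\{1,\dots,D+1\}$ has $\Pr(u_t>s)=e^{-s\tau}$ for $0\le s\le D$. Read row $t$ if $\xi_t\in O$ or $u_t\le D$. The extra cost is at most $1-e^{-\varepsilon}$.

Let $\xi_t^s=\xi_t$ if $u_t>s$, and $\xi_t^s=\xi_t'$ otherwise. Row $t$ is read whenever $\xi_t^s\in O$, so $\tilde B(\xi^s)$ is a bounded field for each $s\le D$. If $\tilde B_j=\sum_S\tilde B_{j,S}$ is the Hoeffding decomposition over sets $S$ of rows, then

$$
E[\tilde B_j(\xi^s)\mid\xi]=\sum_Se^{-s\tau|S|}\tilde B_{j,S}(\xi).
$$

With $T_D$ the Chebyshev polynomial, write

$$
Q(u)=\frac{T_D(2e^\tau u-1)}{T_D(2e^\tau-1)}=\sum_{s=0}^Dc_su^s .
$$

Then $Q(1)=1$, and on $[0,e^{-\tau}]$ we have $|Q|\le\delta_D:=2(1+2\sqrt{\varepsilon/D})^{-D}$. Put $B^\times=B(\xi)\sum_sc_s\tilde B(\xi^s)$. By orthogonality,

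$$
|EB_j^\times-EB_jE\tilde B_j|=\Big|E\Big[B_j\sum_{S\ne\emptyset}Q(e^{-\tau|S|})\tilde B_{j,S}\Big]\Big|\le\delta_D\sup|B_j|\sup|\tilde B_j| .
$$

Finally, $\delta_D\to0$ as $D\to\infty$. ∎

A *program* is a finite list of real vectors, each indexed by rows or by columns and of norm at most $\Lambda\sqrt n$. Each vector is zero or is obtained from earlier ones by:

- **(P1)** adding two vectors;
- **(P2)** applying known $\Lambda$-Lipschitz functions $\sigma_j$ entrywise;
- **(P3)** multiplying a column-indexed vector by $X$;
- **(P4)** multiplying a *capped* row-indexed vector by $X^\top$, where capped means produced by (P2) with $|\sigma_t|\le\Lambda$.

The last vector $v$ is a capped row-indexed vector, and the *output* is $n^{-1}\sum_tv_t$. The *shape* of the program is its list of operations.

**Lemma A.4.** *For every shape, $\Lambda$ and $\varepsilon>0$, there is a statistic of cost at most $\varepsilon$ that estimates the output with mean absolute error at most $\varepsilon+C'n^{-1/2}$. Its recipe and $C'$ depend only on the shape, $\Lambda$ and $\varepsilon$.*

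**Proof.** We prove the following claim by induction along the list. For each vector $v$ and *every* $\varepsilon>0$, there is a real field $B$ of cost at most $\varepsilon$ with $\|EB-v\|\le\varepsilon\sqrt n$, and $B$ is bounded if $v$ is capped. Since $\varepsilon$ is arbitrary, it suffices to prove each step up to factors depending on $\Lambda$.

For (P1), add two fields built on independent marks. For (P3), multiply the field by $X$. For (P4), add an independent Bernoulli$(\varepsilon)$ component to each mark, and read the row when it equals one. Let $w$ be this component divided by $\varepsilon$. The resulting field has mean $X^\top EB$.

For (P2), let $v=(\sigma_j(f_j))_j$, and let $G$ be a field for $f$ at level $\varepsilon\le1$. Put $\mu=EG$. Then $\|\mu\|\le2\Lambda\sqrt n$ and $\|\sigma(\mu)-v\|\le\Lambda\varepsilon\sqrt n$. By Lemma A.2, $\mathrm{Var}(G_j)\le C_G$ for a constant $C_G$. We now estimate $\sigma(\mu)$, keeping $G$ fixed.

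*The slowly varying part.* Let $\bar\sigma_j(u)=E\sigma_j(u+bZ)$ with $Z\sim N(0,1)$. Then $|\bar\sigma_j'|\le\Lambda$ and $|\bar\sigma_j''|\le\Lambda/b$. For $b=\Lambda C_G/\varepsilon$, Taylor's formula gives

$$
|E\bar\sigma_j(G_j)-\bar\sigma_j(\mu_j)|\le\varepsilon .
$$

*The remainder.* The function $\rho_j=\sigma_j-\bar\sigma_j$ is $2\Lambda$-Lipschitz and bounded by $\Lambda b$. Extend its restriction to $[-M,M]$ by reflection to a $4M$-periodic function, and take a Fejér mean of high degree. This gives

$$
\tilde\rho_j(u)=\sum_{s\in\mathcal S}\gamma_{js}e^{\mathrm isu},\qquad|\tilde\rho_j|\le\Lambda b,\quad|\gamma_{js}|\le\Lambda b,\qquad\sup_{[-M,M]}|\tilde\rho_j-\rho_j|\le\varepsilon .
$$

The finite set $\mathcal S$ depends only on $M$, $\Lambda$ and $\varepsilon$. At most $4\Lambda^2n/M^2$ entries of $\mu$ lie outside $[-M,M]$. Hence

$$
\|\tilde\rho(\mu)-\rho(\mu)\|^2\le\varepsilon^2\Lambda n+16\Lambda^4b^2n/M^2,
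$$

which is at most $2\varepsilon^2\Lambda n$ for large $M$.

*The exponentials.* For an integer $r$ we have $|Ee^{\mathrm is(G_j-\mu_j)/r}-1|\le s^2C_G/(2r^2)$, and so

$$
\big|(Ee^{\mathrm isG_j/r})^r-e^{\mathrm is\mu_j}\big|\le s^2C_G/(2r).
$$

The vector $(e^{\mathrm isG_j/r})_j$ is a bounded field. Take $r$ large, and apply Lemma A.3 a total of $r-1$ times for each $s\in\mathcal S$, with a small enough tolerance. At a total extra cost of at most $\varepsilon$, this gives bounded fields $B^s$ with

$$
\sum_{s\in\mathcal S}\Lambda b\,|EB_j^s-e^{\mathrm is\mu_j}|\le\varepsilon\quad\text{for all }j.
$$

The field $B_j=\bar\sigma_j(G_j)+\mathrm{Re}\sum_s\gamma_{js}B_j^s$ has the required mean, and it is bounded when $|\sigma_j|\le\Lambda$. This proves the claim.

For the output, use $n^{-1}\sum_tw(\xi_t)B_t$ with a fresh Bernoulli weight as in (P4). Its bias is at most $\sqrt\Lambda\,\varepsilon$, and Lemma A.2 bounds its variance by $C'/n$. ∎

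### A.3 Proof of Theorem 3.1

We introduce constants $H,M,\Lambda$ and $\delta<1/2$, to be chosen in that order. Consider a hypothetical sample of size $m$, with design matrix $X$.

*Step 1: a fixed sample.* Suppose that

$$
\|X\|\le\Lambda,\qquad\sum_{t\le m}\ell_t(0)^2\le\Lambda n. \tag{2}
$$

Let $\pi_\beta\propto qe^{-\beta U^H}$. Differentiating in $\beta$ gives $F^H=\int_0^1E_{\pi_\beta}U^H\,d\beta$.

The potential of $\pi_\beta$ is $A^{-1}$-strongly convex, and its gradient is $A(1+\Lambda^2)$-Lipschitz. The function $U^H$ is $H\Lambda\sqrt m$-Lipschitz, so the mode of $\pi_\beta$ is within $AH\Lambda\sqrt m$ of the mode $\theta^0$ of $q$. Started at $\theta^0$, the chain in (S4) is

$$
\theta_j^{i+1}=\theta_j^i-hV_j'(\theta_j^i)-h\beta(X^\top a^i)_j+\sqrt{2h}\,g_j^i,\qquad a_t^i=(\ell_t^H)'\big((X\theta^i)_t\big).
$$

By (S1) and (S4), there are $h$ and $D$, depending only on $(A,H,\Lambda,\delta)$, such that for all $\beta\in[0,1]$,

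$$
|EU^H(\theta^D)-E_{\pi_\beta}U^H|\le\delta n/4,\qquad E\|\theta^D\|^2=O(n).
$$

By (2), $E\sum_t\ell_t^H(x_t^\top\theta^D)^2=O(n)$. Hence, for a large constant $M'$, the bounded quantity

$$
S(\beta,g)=n^{-1}\sum_t\min\{\ell_t^H(x_t^\top\theta^D),M'\}
$$

has mean within $\delta/2$ of $F^H/n$ when $\beta$ is uniform on $[0,1]$.

With probability tending to one, $\|g^i\|^2\le2An$ for all $i<D$. On that event, $S(\beta,g)$ is the output of a program whose shape and constant depend only on $(A,H,\Lambda,\delta)$.

Draw a large fixed number of independent pairs $(\beta,g)$. Estimate each $S(\beta,g)$ by Lemma A.4, using zero when the event fails, and average the results. For large $n$ this gives a statistic $W$, of total cost at most $\delta$, with

$$
E|W-F^H/n|\le\delta\quad\text{for every sample satisfying (2)}. \tag{3}
$$

*Step 2: a random sample.* By Assumption 3, (2) fails with probability at most $C/\Lambda$. Let $\bar F$ and $\bar W$ be $F^H/n$ and $W$ clipped to $[0,M]$. By (3),

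$$
E(\bar F-\bar W)^2\le\eta:=M\delta+CM^2/\Lambda .
$$

Let $\mathcal O$ be the set of rows that are read. Given the auxiliary randomness, $\bar W$ is a function of the observations in $\mathcal O$. Its mean squared error is therefore at least that of the conditional expectation of $\bar F$ given those observations. In terms of the Hoeffding decomposition of $\bar F$,

$$
\eta\ge\sum_{S\ne\emptyset}\Pr(S\not\subset\mathcal O)\,E\bar F_S^2\ge(1-\delta)\mathrm{Var}(\bar F).
$$

Thus $E|\bar W-E\bar F|\le3\sqrt\eta$. Lemma A.1 gives $|E\bar F-EF/n|\le C/M+C/H^2$.

*Step 3: using the data.* Draw the marks first. If $|\mathcal O|\le\varepsilon n$, assign actual observations to the rows in $\mathcal O$ and put $\widehat L(q)=2n\bar W$. Otherwise put $\widehat L(q)=0$. The second case has probability at most $A\delta/\varepsilon$, by Markov's inequality. The observations have the same law as the hypothetical rows, so

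$$
\frac{E|\widehat L(q)-L_m(q)|}{2n}\le\frac C{H^2}+\frac CM+3\sqrt{M\delta+CM^2/\Lambda}+\frac{MA\delta}\varepsilon .
$$

Choose $H$ and $M$ large, then $\Lambda$ large, and then $\delta$ small. ∎

### A.4 Proof of Theorem 3.2

We hide a codeword in a high-frequency oscillation of the law of $\theta^\circ$. It cannot be detected from $n$ observations, but the posterior based on $n+m$ observations correlates with it. Each prior penalizes the codewords of its own code.

Put $\sigma^2=1/(1+\alpha)$ and $\sigma_0^2=1/(1+\alpha/2)$, so that $\sigma<\sigma_0<1$.

*Step 1: a scalar calculation.* Let $\pi_0(u)\propto e^{-u^2/2}(1+\frac14\cos u)$. The second derivative of $-\ln\pi_0$ lies in $[4/9,14/9]$.

Let $M(Y)$ be the posterior mean of $u\sim\pi_0$ given $Y=u+\sigma Z$, with $Z\sim N(0,1)$. The function $M$ is odd. It is 1-Lipschitz, because $M'$ is the posterior variance divided by $\sigma^2$.

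Put $b=1/(1+\sigma^2)$. The marginal density of $Y$ is proportional to

$$
e^{-bY^2/2}\big(1+\tfrac14e^{-\sigma^2b/2}\cos bY\big)\ \propto\ e^{-bY^2/2}\,|1+\rho e^{\mathrm ibY}|^2
$$

for some $\rho\in(0,1)$. Tweedie's formula gives

$$
M(Y)=bY+2\sigma^2b\sum_{i\ge1}(-\rho)^i\sin(ibY).
$$

Take a large even integer $l$, and put $\omega=lb$ and $\tau=l^2$. For $s=\pm1$, let $\nu_s$ have density $1+s\sin\omega u$ with respect to $N(0,\tau^2)$. Its second moment is $\tau^2$. If $u\sim\nu_s$, then $E[sM(u+\sigma Z)]=\Delta$ for both signs, where

$$
\begin{aligned}
\Delta&=b\tau^2\omega e^{-\tau^2\omega^2/2}+\sigma^2b\sum_{i\ge1}(-\rho)^ie^{-\sigma^2b^2i^2/2}\big(e^{-\tau^2b^2(i-l)^2/2}-e^{-\tau^2b^2(i+l)^2/2}\big)\\
&=(1+o(1))\,\sigma^2b\rho^le^{-\sigma^2\omega^2/2}\qquad(l\to\infty).
\end{aligned}
$$

The noisier variable $Y_0=u+\sigma_0Z$ has density $1+s\kappa\sin(\omega b_0Y_0)$ with respect to $N(0,\tau^2+\sigma_0^2)$, where

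$$
b_0=\frac{\tau^2}{\tau^2+\sigma_0^2},\qquad\kappa=e^{-b_0\sigma_0^2\omega^2/2}.
$$

Since $b_0\sigma_0^2\to\sigma_0^2>\sigma^2$, we have $\kappa\tau/\Delta\to0$. Put $R=\tau+4$, and fix $l$ so that

$$
0<\Delta\le1,\qquad3\kappa^2\le\Delta^2/(512R^2). \tag{4}
$$

Let $P=\lfloor n/\gamma\rfloor$, for a large constant $\gamma\ge2\tau^2$ to be fixed in Step 4. Write $X_N$ for the design matrix of the first $N$ observations. For any $\epsilon>0$, if $\gamma$ is large enough, then with probability tending to one

$$
X_n^\top X_n\preceq\sigma_0^{-2}I,\qquad\|X_{n+m}^\top X_{n+m}-\sigma^{-2}I\|\le\epsilon . \tag{5}
$$

This follows from the singular value bound for matrices with independent sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). The same bound gives the spectral condition in Assumption 3. The other parts of Assumptions 1–3 are immediate when $\|\theta^\circ\|^2\le n$.

*Step 2: the priors.* Let $\mathcal C_1$ and $\mathcal C_2$ be independent lists of $J=\lceil e^{2\kappa^2P}\rceil$ independent uniform vectors in $\{\pm1\}^P$. For large $P$, $J\le e^{3\kappa^2P}$.

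Take smooth functions $h,\chi:\mathbb R\to[0,1]$. Let $h$ vanish below $\Delta/4$ and equal one above $\Delta/2$. Let $\chi$ equal one below $R^2$ and vanish above $4R^2$. Define

$$
f_k(u)=\chi(\|u\|^2)\sum_{s\in\mathcal C_k}h(s^\top u/\sqrt P),\qquad u\in\mathbb R^P .
$$

For each fixed $u$, Hoeffding's inequality and (4) give

$$
Ef_k(u)\le Je^{-\Delta^2P/(128R^2)}\to0. \tag{6}
$$

The same bound holds for $\Pr(f_k(u)>0)$.

We next bound the number of nonzero terms, as in list decoding (Elias, 1957). Put $D=\lceil512R^2/\Delta^2\rceil$. Suppose that $D$ codewords satisfy $s^\top u>\Delta\sqrt P/4$ for a single $u$ with $\|u\|\le2R$. Then their sum $S$ has $\|S\|\ge D\Delta\sqrt P/(8R)$.

For $D$ independent codewords, $Ee^{\|S\|^2/(4D)}\le2^{P/2}$. By (4), such a configuration therefore exists in a given code with probability at most

$$
J^D2^{P/2}e^{-D\Delta^2P/(256R^2)}\le2^{P/2}e^{-P}\to0 .
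$$

Outside this event, $f_k$ and its first three derivatives are bounded in operator norm by a constant that does not depend on $P$ or $\gamma$. Choose a constant $\lambda>0$ such that $\lambda\|\nabla^2f_k\|\le1/9$ there. Let prior $k$ be proportional to

$$
e^{-\varphi_k(\theta)}\prod_j\pi_0(\theta_j),\qquad\varphi_k(\theta)=\lambda Pf_k(\theta/\sqrt P).
$$

Its negative log density has Hessian between $I/3$ and $5I/3$, and zero gradient at the origin. The Hessian of $\varphi_k$ is $O(P^{-1/2})$-Lipschitz. Thus Assumption 4 holds.

*Step 3: the code cannot be identified.* Under hypothesis $H_k$, draw $s$ uniformly from $\mathcal C_k$, and then draw the coordinates $\theta_j^\circ\sim\nu_{s_j}$ independently. Under $H_0$, draw $\theta^\circ\sim N(0,\tau^2I)$ independently of the codes. In each case $\|\theta^\circ\|^2\le n$ with probability tending to one.

Let $Y_0=\theta^\circ+\sigma_0Z$ with $Z\sim N(0,I)$. Its likelihood ratio between $H_k$ and $H_0$ is

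$$
J^{-1}\sum_{s\in\mathcal C_k}\prod_j\big(1+s_j\kappa\sin(\omega b_0Y_{0j})\big).
$$

For fixed $Y_0$, the summands are independent with mean one and second moment at most $(1+\kappa^2)^P$. So the $\chi^2$ divergence, averaged over the code, is at most $(1+\kappa^2)^P/J\le e^{-\kappa^2P}$. This is a form of the soft covering lemma of Wyner (1975b).

When the first bound in (5) holds, the observed responses can be generated as $X_nY_0$ plus independent $N(0,I-\sigma_0^2X_nX_n^\top)$ noise. Consequently,

$$
\text{the laws of }(\mathcal C_1,\mathcal C_2,\mathbf z)\text{ under }H_0,H_1,H_2\text{ differ by }o(1)\text{ in total variation.} \tag{7}
$$

*Step 4: the replicate reveals the codeword.* Let $\Pi_N$ be the posterior based on $N$ observations under the prior $\prod_j\pi_0(\theta_j)$. Define

$$
\Gamma_{k,N}=-\ln\int e^{-\varphi_k}d\Pi_N,\qquad\text{so that}\qquad0\le\Gamma_{k,N}\le\int\varphi_k\,d\Pi_N .
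$$

Bayes' formula gives

$$
\mathcal L_1-\mathcal L_2=2E[\Gamma\mid\mathbf z,\theta^\circ,\mathcal C_1,\mathcal C_2],\qquad\Gamma=\Gamma_{1,n+m}-\Gamma_{1,n}-\Gamma_{2,n+m}+\Gamma_{2,n}. \tag{8}
$$

Work under $H_1$. The code $\mathcal C_2$ is independent of all observations, so (6) shows that $\Gamma_{2,n}$ and $\Gamma_{2,n+m}$ are $o_p(P)$. By (6) and (7), $\Gamma_{1,n}=o_p(P)$ as well. It remains to bound $\Gamma_{1,n+m}$ from below.

Write $Q=X_{n+m}^\top X_{n+m}$. For a standard normal $Z$ independent of $(Q,\theta^\circ,s)$,

$$
\Pi_{n+m}(\theta)\propto\exp\big\{-\tfrac12\theta^\top Q\theta+\theta^\top(Q\theta^\circ+Q^{1/2}Z)\big\}\prod_j\pi_0(\theta_j).
$$

On the event (5), with $\epsilon\le4/9$, this law is 1-strongly log-concave. Replacing $Q$ by $\sigma^{-2}I$ gives a product law with mean $(M(Y_j))_j$, where $Y=\theta^\circ+\sigma Z$. The gradients of the two potentials differ by

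$$
(Q-\sigma^{-2}I)(\theta-\theta^\circ)-(Q^{1/2}-\sigma^{-1}I)Z .
$$

Let $\bar\theta$ be the mean of $\Pi_{n+m}$. By (S3), with probability tending to one, $\|\bar\theta-(M(Y_j))_j\|\le C_0\epsilon\tau\sqrt P$ for a numerical constant $C_0$. Fix $\epsilon$, and then $\gamma$, so that this is at most $\Delta\sqrt P/8$.

By the law of large numbers, $P^{-1}\sum_js_jM(Y_j)\to\Delta$ and $P^{-1}\|Y\|^2\to\tau^2+\sigma^2$. So, with probability tending to one,

$$
s^\top\bar\theta\ge3\Delta P/4,\qquad\|\bar\theta\|\le(\tau+2)\sqrt P .
$$

By (S1) and (S2), the set where $s^\top\theta\ge\Delta P/2$ and $\|\theta\|\le R\sqrt P$ then has $\Pi_{n+m}$-probability at least $1-e^{-\Delta^2P/32}-e^{-P/2}$. On that set $\varphi_1\ge\lambda P$. Therefore

$$
e^{-\Gamma_{1,n+m}}\le e^{-\lambda P}+e^{-\Delta^2P/32}+e^{-P/2}.
$$

It follows that, for a constant $c_0>0$, we have $\Gamma\ge c_0P$ with probability tending to one under $H_1$. By symmetry, $\Gamma\le-c_0P$ with probability tending to one under $H_2$.

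*Step 5: conclusion.* By Markov's inequality, we can fix deterministic codes with three properties: the bounds on $f_k$ in Step 2 hold, the last two statements of Step 4 hold, and the laws of $\mathbf z$ under $H_1$ and $H_2$ differ by $o(1)$ in total variation.

For these codes $\Gamma/P$ is bounded. By (8), under $H_1$, both $\mathcal L_1-\mathcal L_2$ and its expectation given $\theta^\circ$ exceed $c_0P$ with probability tending to one. Under $H_2$, both are below $-c_0P$ with probability tending to one. An estimator of either quantity with uniform error $o_p(n)$ would thus test $H_1$ against $H_2$ consistently, which is impossible.

Now draw $k$ uniformly from $\{1,2\}$ and generate the data under $H_k$. Every rule selects the worse model $k$ with probability at least $1/2-o(1)$. Its expected excess loss over the other model is therefore at least $c_0P/2-o(P)$. Discarding the event $\|\theta^\circ\|^2>n$ changes these two bounds by $o(1)$ and $o(P)$ respectively. A supremum over $\theta^\circ$ is at least an average, so the theorem holds with $c=\min(c_0,1)/(3\gamma)$. ∎

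### A.5 Proof of Theorem 4.1

Write $r=r_n$, $q=q^-$ and $q^*=q^{VB}$. Let $\Psi$ and $\Psi^*$ be the negative log posterior densities based on $n-r$ and $n$ observations. Let $X$ be the full design matrix, so that $\|X\|=O_p(1)$. All stochastic orders below are uniform under Assumptions 1–4.

*Step 1: the VB factors.* Both potentials are twice continuously differentiable, are $A^{-1}$-strongly convex, and have quadratic growth. For such a potential, the mean-field minimizer exists, is unique, and satisfies the coordinate equations (Lacker et al., 2024, Theorem 1.1):

$$
q_j\propto e^{-V_j},\qquad V_j(u)=E_q[\Psi(\theta)\mid\theta_j=u].
$$

Define $V_j^*$ in the same way for $q^*$. By Assumptions 2–4, both $V_j''$ and $(V_j^*)''$ lie in $[A^{-1},A+A^3]$.

Integration by parts gives $E_q[\theta^\top\nabla\Psi(\theta)]=P$. Convexity gives $u\ell_t'(u)\ge-\ell_t(0)$. Together with Assumption 4, and by the same argument for $q^*$, this yields

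$$
E_q\|\theta\|^2+E_{q^*}\|\theta\|^2\le CN,\qquad N=n+\sum_{t\le n}\ell_t(0),\qquad EN^2\le Cn^2 . \tag{9}
$$

By (S1), the squared norms of the two modes are also at most $CN$. By (1), the losses of $q$, of $q^*$ and of the point masses at their means all lie in $[0,CN]$. After division by $n$ they are uniformly integrable.

In particular, $q$ meets the conditions of Theorem 3.1, with constant $a_n$, with probability tending to one. It is independent of the last $r$ observations. Hence

$$
E|\mathrm{XVIC}(d_2)-L_m(q)|=o(n).
$$

For $d_2$ it remains to show that $L_m(q^*)-L_m(q)=o_p(n)$.

*Step 2: stability in the Wasserstein distance.* A bound of this type appears in Sheng et al. (2025), and we include a short proof. Let $\theta\sim q$ and $\theta_j^*=T_j(\theta_j)$, where $T_j$ is the increasing map that carries $q_j$ to $q_j^*$. By the two-sided curvature bounds, $T_j$ and its inverse are Lipschitz (Caffarelli, 2000). In Steps 2 and 3, $E$ denotes expectation over $\theta$ with the data fixed.

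Integrating by parts under $q_j^*$ and under $q_j$ gives

$$
E\big[\big((V_j^*)'(\theta_j^*)-V_j'(\theta_j)\big)(\theta_j^*-\theta_j)\big]=E\big[2-T_j'-1/T_j'\big]\le0 .
$$

Summing over $j$ and using the coordinate equations, we get $E[(\nabla\Psi^*(\theta^*)-\nabla\Psi(\theta))^\top(\theta^*-\theta)]\le0$. Strong convexity of $\Psi^*$ and the Cauchy–Schwarz inequality then give

$$
w^2:=E\|\theta^*-\theta\|^2\le A^2E\|\nabla\Psi^*(\theta)-\nabla\Psi(\theta)\|^2\le2A^3\|X\|^2\sum_{t>n-r}E\,\ell_t(x_t^\top\theta).
$$

The observations in the last sum are independent of $q$. By (1) and (9), $w^2=O_p(r)=o_p(n)$.

*Step 3: stability of the tails.* The joint loss depends on exponentially small probabilities, so Step 2 alone is not sufficient. Let $D_j=V_j^*-V_j$. In $D_j''$ the term $\psi_j''$ cancels. The interaction $\varphi$, the first $n-r$ observations and the last $r$ observations contribute, in that order,

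$$
\sup_{j,u}|D_j''(u)|\le\eta:=\frac{Aw}{\sqrt n}+\frac{A^3\|X\|w}{\sqrt n}+\frac{A^3r}n=o_p(1).
$$

Next, $EV_j'(\theta_j)=E(V_j^*)'(\theta_j^*)=0$, so $|ED_j'(\theta_j)|\le CE|\theta_j^*-\theta_j|$. Put $D(\vartheta)=\sum_j\{D_j(\vartheta_j)-D_j(0)\}$. By (9),

$$
\|\nabla D(\vartheta)\|\le Cw+\eta\big(\|\vartheta\|+C\sqrt N\big).
$$

Hence, for some $\eta'=o_p(1)$,

$$
|D(\vartheta)|\le\eta'\,(n+\|\vartheta\|^2)\quad\text{for all }\vartheta\in\mathbb R^P. \tag{10}
$$

*Step 4: conclusion.* For $0\le s\le1$ let $q_s\propto qe^{-sD}$, so that $q_0=q$ and $q_1=q^*$. Let $\pi_s\propto q_se^{-U}$, where $U$ is the negative log likelihood of the replicate. Differentiating in $s$ gives

$$
L_m(q^*)-L_m(q)=2\int_0^1E_{rep}\big[E_{\pi_s}D-E_{q_s}D\big]\,ds .
$$

Each $q_s$ is $A^{-1}$-strongly log-concave. Each coordinate of its mode lies between the corresponding coordinates of the modes of $q$ and $q^*$. Lemma A.1(a), applied given $\mathbf z$, and (10) bound the right side in absolute value by $C\eta'N=o_p(n)$. Uniform integrability gives the assertion for $d_2$.

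For $d_1$, condition on the first $n-r$ observations. Then $\mathrm{XVIC}(d_1)$ is unbiased for the loss of the point mass at $\bar\theta^-$. By (1) and (9), its conditional standard deviation is at most $CN/\sqrt r$.

Also $\|\bar\theta^{VB}-\bar\theta^-\|\le w$. By $(\ell')^2\le2A\ell$, inequality (1) and the Cauchy–Schwarz inequality, the losses of the two point masses differ by at most $C\sqrt N\,w=o_p(n)$. Since $r\to\infty$, uniform integrability completes the proof. ∎
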